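# What Does It Cost to Learn When to Replan? Tight Regret Bounds for Budgeted Updates in Time-Varying MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that may read its state only $B$ times in $T$ steps needs those readings both to locate itself and to learn its drifting dynamics. For this problem, Musavi et al. (2026) bound the dynamic regret by a sum that contains an uncontrolled estimation error and a worst-case charge for every skipped step. We prove a bound with neither feature. For any update schedule with gaps at most $\ell$, and total drift $V$, our algorithm uses no more updates than the schedule. Its regret exceeds that of the best agent who follows the schedule and knows every transition kernel by $\tilde O(\ell^{1/3}T^{2/3}+\ell^{1/2}V^{1/4}T^{3/4})$. If the informed agent may place its $B$ updates freely and adaptively, the excess is $\tilde O(TB^{-1/3}+T\sqrt{VT/B})$. For fixed state and action spaces, both rates are minimax optimal up to logarithmic factors.

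## 1 Introduction

A rover on loose soil, or a drone in shifting wind, pays in energy for every position fix. Between fixes it acts on a prediction, and the model behind that prediction must be learned from the same fixes. A reading taken to improve the model is then unavailable when the robot most needs its position. This leads to the following question:

*With the same number of updates, how much worse must a robot do because it does not know its dynamics?*

When the state is always visible, time-varying Markov decision processes (TVMDPs) are well studied. Zhang et al. [3] analyze planning from forecasts under a mixing condition. For unknown kernels, Cheung et al. [4] and Wei and Luo [5] bound the regret in terms of total variation, and Ornik and Topcu [6] build drift bounds into likelihood estimation.

When the state is seen only occasionally, most learning results concern stationary, episodic problems. Nam et al. [7] study paid observations, including a scheme that observes first and plans afterwards. Chen et al. [8] treat delayed and missing observations. Ryabchenko and Mou [9] treat the action sequence between two observations as one decision, a device we also use. These works have no hard cap on observations, and their bounds grow polynomially with the effective horizon. Budgets on reward feedback [10, 11] are different, because that feedback serves only for learning.

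The closest work is that of Musavi, Puthumanaillam, Hernandez, Schafer and Ornik [1], which builds on [2] and formulates the problem studied here. Their Theorem 1 has the form

$$
\mathcal{DR}(T)\le\sum_{t\in\mathcal T_{\rm upd}}\mathcal R_t+\sum_{t\in\mathcal T_{\rm skip}}\big(\mathcal R_{\tau(t)}+\text{horizon and drift terms}+\mathcal E^{\rm state}_t\big),\tag{1}
$$

where $\tau(t)$ is the latest update. Each $\mathcal R_\tau$ contains the worst-case error of the estimated kernel, which is not shown to be small. The term $\mathcal E_t^{\rm state}$ already bounds the loss of an arbitrary action. Thus (1) can grow linearly with the number of skipped steps even for known, constant, deterministic dynamics.

**Contributions.** (i) We bound the dynamic regret by the least regret of an informed agent plus an explicit learning cost (Theorem 1). The mixing condition is relaxed to a recoverability condition. (ii) We deduce a replacement for (1) that has no estimation or truncation term and whose state term vanishes with the noise (Corollary 1). (iii) We prove matching lower bounds, and show that the leading factor cannot be polynomial in the number of states (Theorem 2).

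**Outline.** Section 2 gives the model, algorithm and metric, Section 3 the results, and Section 4 their limitations. Proofs are in the appendix.

## 2 Problem Formulation

We use the model of [1]. A TVMDP $\mathcal M$ has $S$ states, $A$ actions, horizon $T$, known rewards $r_t(s,a)\in[0,1]$ and unknown kernels $P_t$. Known numbers $\varepsilon_t$ satisfy $|P_{t+1}(s'|s,a)-P_t(s'|s,a)|\le\varepsilon_t$, and $V:=\sum_t\varepsilon_t$.

The agent sees $s_0$. Before choosing $a_t$, it may make an *update*, which reveals $(s_{t-1},a_{t-1},s_t)$. It observes nothing else, and in particular does not observe realized rewards. Agents may randomize, but the budget must hold on every run. The *gaps* of a set $\mathcal T$ of update times are the distances between consecutive elements of $\mathcal T\cup\{0,T\}$.

**Example 1 (Grid rover [1]).** A rover on an $n\times n$ grid may move to a neighboring cell or stay, and is rewarded for being near a goal. With a time-varying probability at most $\rho$, its command is replaced by a random one.

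An *allocation class* $\Pi$ is specified by a gap limit $\ell$ and a partition of $\{0,\dots,T-1\}$ into intervals $I_j$, called *windows*, with lengths $W_j$ and quotas $b_j\le W_j$. It consists of all agents whose gaps are at most $\ell$ and who update at most $b_j$ times in $I_j$, possibly adaptively. We write $v_j=\sum_{t\in I_j}\varepsilon_t$.

### 2.1 Probe-and-plan Algorithm

The algorithm restarts in each window and respects its quota. It chooses its own update times and is not bound by the gap limit. Appendix A gives the parameters.

- **Probe phase.** The agent repeatedly walks to a random state and runs one of a few fixed action sequences blind, recording where it ends. It fits a single stationary kernel $\hat P$ to these outcomes.
- **Planning phase.** The agent solves a dynamic program in $\hat P$ whose decisions are entire blind action sequences. Their lengths determine the update times. Most of the remaining quota is offered to the planner free of charge. The rest is a reserve, for which the planner is charged a fixed price per update.

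### 2.2 Performance Metric: Dynamic Regret

Let $J_T^\star(s)$ be the optimal expected reward from $s$ with known kernels and full observation. As in [1], an agent with expected reward $J_T(s)$ has dynamic regret

$$\mathcal{DR}(T)=\max_s\big(J_T^\star(s)-J_T(s)\big).$$

Let $\mathcal{DR}^\circ(\Pi)$ be the infimum of this quantity over *informed* agents in $\Pi$, who know all of $P_0,\dots,P_{T-1}$. Define $\mathcal{DR}^\circ(\mathcal T)$ likewise for a fixed schedule $\mathcal T$, and $\mathcal{DR}^\circ_B$ for all agents with at most $B$ updates. No algorithm with budget $B$ has regret below $\mathcal{DR}_B^\circ$.

## 3 Main Results

Section 3.1 gives the upper bounds, and Section 3.2 shows that their rates are optimal.

### 3.1 Dynamic Regret Analysis

Learning on one trajectory requires that mistakes can be repaired. We ask only that a robot which watches its state can imitate a robot that started elsewhere.

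**Definition 1 (Recoverability).** Let $\mathcal K_t(s)$ be the set of laws of $s_{t+m}$, given $s_t=s$, under fully observed, randomized, history-dependent policies. A model is *$(m,\eta)$-recoverable* if for all $t\le T-m$, all $s,s'$ and every $\mu\in\mathcal K_t(s)$, some $\nu\in\mathcal K_t(s')$ has $\|\mu-\nu\|_{\rm tv}\le1-\eta$.

**Assumption 1.** $\mathcal M$ is $(m,\eta)$-recoverable for known $m\ge1$ and $\eta\in(0,1]$. We put $h=m/\eta$.

The mixing condition of [3] requires that the optimal policy always supply $\nu$. It implies Assumption 1, since $\mathcal K_t(s)$ is the convex hull of the laws of deterministic Markov policies. In [1] that condition is displayed only for the algorithm's own policy, but the proof invokes the contraction lemma of [3], which is derived from the condition for all policies. Our comparison is with this latter form.

The implication is strict. Example 1 is $(2n,(1-\rho)^{2n})$-recoverable: draw a cell from $\mu$, walk there and stay. At $\rho=0$ it does not mix.

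**Theorem 1 (Dynamic regret of probe-and-plan).** *Under Assumption 1, let $\kappa=h^C(\log 8T)^{CS^3A}$ for a suitable absolute constant $C$. For every nonempty allocation class $\Pi$, the algorithm makes at most $\sum_jb_j$ updates and satisfies*

$$
\mathcal{DR}(T)\le\mathcal{DR}^\circ(\Pi)+\kappa\sum_jW_j\left[(b_j+1)^{-1/3}+\min\Big\{v_j\ell,\sqrt{\tfrac{v_jW_j}{b_j+1}}\Big\}\right].\tag{2}
$$

*Suitable choices of $\Pi$ give the following.*

*(a) For every schedule $\mathcal T$ with gaps at most $\ell$, using at most $|\mathcal T|$ updates,*

$$\mathcal{DR}(T)\le\mathcal{DR}^\circ(\mathcal T)+\kappa\big(\ell^{1/3}T^{2/3}+\ell^{1/2}V^{1/4}T^{3/4}\big).$$

*(b) For every $1\le B\le T$, using at most $B$ updates,*

$$\mathcal{DR}(T)\le\mathcal{DR}^\circ_B+\kappa T\big(B^{-1/3}+\sqrt{VT/B}\big).$$

To compare with (1), write $\mathrm{sp}(f)=\max f-\min f$, and let $D$ bound the spans of the optimal value functions $V_t^\star$. The state term of [1] is

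$$\mathcal E_t^{\rm state}=\max_s\mathrm{sp}(r_t(s,\cdot))+D\max_{s,a,a'}\|P_t(\cdot|s,a)-P_t(\cdot|s,a')\|_{\rm tv}.$$

Let $\rho_t=\max_{s,a}(1-\max_{s'}P_t(s'|s,a))$, and let $\tau(t)$ be the last element of $\mathcal T\cup\{0\}$ not after $t$.

**Corollary 1.** *In case (a),*

$$\mathcal{DR}(T)\le\sum_{t\notin\mathcal T}\min\Big\{1,\sum_{i=\tau(t)}^{t-1}\rho_i\Big\}\mathcal E_t^{\rm state}+\kappa\big(\ell^{1/3}T^{2/3}+\ell^{1/2}V^{1/4}T^{3/4}\big).$$

The proofs are in Appendix B.

**Interpretation.** The skip-update algorithm of [1] on schedule $\mathcal T$ has regret at least $\mathcal{DR}^\circ(\mathcal T)$. Part (a) therefore competes with its actual regret, for every estimator and planning horizon. Part (b) also competes with every scheduling rule.

Corollary 1 multiplies the state term of (1) by a bound on the probability of being lost, and replaces all other terms by an explicit rate. For instance, take Example 1 with fixed $n$, $\rho\le T^{-0.3}$, $V\le1$ and $T^{0.9}$ evenly spaced updates. The right side of (1) is $\Omega(T)$, whereas Corollary 1 gives $\tilde O(T^{0.8})$.

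Without drift, a budget polylogarithmic in $T$ already makes the learning cost $o(T)$, although the blind intervals are then nearly as long as the horizon.

### 3.2 Matching Lower Bounds

**Theorem 2.** *There are absolute constants $c_0,T_0>0$ with the following property. Let $T\ge T_0$, $1\le B\le T/16$ and $V\ge0$. Consider $(2,\frac12)$-recoverable TVMDPs with $S=7$, $A=5$ and $\sum_t\varepsilon_t\le V$.*

*(a) There is a schedule $\mathcal T$ of $B$ updates, with gaps at most $\ell=\lceil T/B\rceil$, such that every algorithm with budget $B$ has, on some instance,*

$$\mathcal{DR}(T)\ge\mathcal{DR}^\circ(\mathcal T)+c_0\min\{T,\ \ell^{1/3}T^{2/3}+\ell^{1/2}V^{1/4}T^{3/4}\}.$$

*(b) Every algorithm with budget $B$ has, on some instance,*

$$\mathcal{DR}(T)\ge\mathcal{DR}_B^\circ+c_0T\min\{1,\ B^{-1/3}+\sqrt{VT/B}\}.$$

*(c) For growing $S$, the factor $\kappa$ in Theorem 1(b) cannot be replaced, for any algorithm, by a polynomial in $S,A,h$ and $\log T$, even when $V=0$.*

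Up to logarithmic factors, the learning cost is thus sublinear against evenly spaced updates exactly when $B\gg1+\sqrt{VT}$. Against the best allocation, the threshold is $B\gg1+VT$.

## 4 Concluding Remarks

The regret of a budgeted robot consists of a part that an informed robot also pays and a cost of learning. We determined the minimax order of the second part in the horizon, budget and drift, both for evenly spaced schedules and for free allocation.

**Limitations.** The upper bounds concern a new algorithm, and we do not claim them for the algorithm of [1]. They are statistical guarantees: the fitting and planning steps are not computationally efficient. The factor $\kappa$ is large, so the gain over (1) is asymptotic. Theorem 2(c) excludes a polynomial factor but does not determine the best one. Drift bounds and the constants $m,\eta$ are assumed known.

## References

1. N. Musavi, G. Puthumanaillam, R. Hernandez, W. Schafer, M. Ornik. When should a robot replan? Regret-guided update scheduling in time-varying MDPs. arXiv:2606.16972, 2026.
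2. N. Musavi, M. Ornik. Dynamic regret in time-varying MDPs with intermittent information. arXiv:2604.13255, 2026.
3. Z. Zhang, Y. Nakahira, G. Qu. Predictive control and regret analysis of non-stationary MDP with look-ahead information. TMLR, 2025.
4. W. C. Cheung, D. Simchi-Levi, R. Zhu. Reinforcement learning for non-stationary Markov decision processes: the blessing of (more) optimism. ICML, 2020.
5. C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.
6. M. Ornik, U. Topcu. Learning and planning for time-varying MDPs using maximum likelihood estimation. JMLR, 2021.
7. H. A. Nam, S. Fleming, E. Brunskill. Reinforcement learning with state observation costs in action-contingent noiselessly observable Markov decision processes. NeurIPS, 2021.
8. M. Chen et al. Efficient reinforcement learning with impaired observability: learning to act with delayed and missing state observations. arXiv:2306.01243, 2023.
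9. A. Ryabchenko, W. Mou. Reinforcement learning with action-triggered observations. arXiv:2510.02149, 2025.
10. Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.
11. Y. Efroni, N. Merlis, A. Saha, S. Mannor. Confidence-budget matching for sequential budgeted learning. ICML, 2021.
12. E. Chattopadhyay, P. Hatami, O. Reingold, A. Tal. Improved pseudorandomness for unordered branching programs through local monotonicity. STOC, 2018.
13. J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS, 2010.
14. B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
15. M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.
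16. O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.
17. M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

# Appendix

- Appendix A specifies the algorithm.
- Appendix B proves Theorem 1 and Corollary 1.
- Appendix C proves Theorem 2.

## A Additional Details for the Probe-and-plan Algorithm

Fix a window $I$ with quota $b\ge1$, and shift its times to $0,\dots,W-1$. A *word* $u$ is a nonempty action sequence. In a model $Q$, let $Q_{t,u}(x,\cdot)$ be the law of the state after running $u$ from $x$ at time $t$. We omit $t$ for stationary models. Set

$$
\begin{gathered}
v=S\sum_{t\in I}\varepsilon_t,\quad\gamma=b^{-1/3},\quad M=\lceil b^{2/3}\rceil,\quad\lambda=16W/b,\\
k=m\lceil2\eta^{-1}\log8T\rceil,\quad k'=\lceil k\log(kT)\rceil,\quad L=k\lceil W/b\rceil,\quad\theta=\gamma+\sqrt{vL},\\
\bar\ell=\max\{L,\min\{\ell,\lfloor L/\theta\rfloor\}\},\quad\delta=\gamma+v\bar\ell,\quad\zeta=(L/\bar\ell)^2 .
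\end{gathered}
$$

Here $L$ is the probe length, $\bar\ell$ is the longest word whose reward the planner counts, and $\delta$ is the target loss per step. The reserve is $N=\lceil\kappa_1\delta b\rceil$, where $\kappa_1$ has the same form as $\kappa$ and is fixed in Section B.2. The free credit is $c_*=b-1-Mk'-N$.

Call the window *degenerate* if $b=0$, $\theta>1$, $4hv>1$, $M(k'+L)\ge W$ or $c_*<b/2$. In a degenerate window the agent acts arbitrarily and makes no updates.

**Probe phase.** Lemma 1 below supplies a set $\mathcal W_x$ of at most $d$ test words for each state $x$. The agent observes its state and performs $M$ rounds of the following.

1. Draw a deterministic stationary policy and a duration in $\{0,\dots,k'-1\}$, independently and uniformly. Follow the policy for that duration, updating after every step.
2. From the state $x$ reached, run the next word of $\mathcal W_x$ in cyclic order, and update at its end.

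The phase uses at most $1+Mk'$ updates and ends at a time $t_1\le M(k'+L)$. Let $n_x$ count the test words run from $x$, and put

$$\iota=\log(4S^2dkT^2),\qquad\Gamma=16k'^2A^S\iota,\qquad w(x)=\min\Big\{1,\Gamma\Big(\frac{n_x+1}M+v\Big)\Big\}.$$

Choose any stationary kernel $\hat P$ satisfying the following conditions. If there is none, act arbitrarily without further updates.

- **(A1)** $\hat P$ is $(m,\eta/2)$-recoverable.
- **(A2)** From every state and under every policy, its probability of being at $x$ after $k$ steps is at most $w(x)$, for all $x$.
- **(A3)** If $u\in\mathcal W_x$ was run $j\ge1$ times from $x$ and ended at $y$ with frequency $\hat f$, then $\big|\sqrt{\zeta+\hat P_u(x,y)}-\sqrt{\zeta+\hat f}\big|\le\sqrt{\iota/j}+v\bar\ell$.

**Planning phase.** A *move* at time $t$ is a word of length at most $W-t$, followed by an update unless it ends at $W$. It has one of two types. An *active* move has length at most $\bar\ell$, and its payoff $R^Q(t,s,u)$ is its expected reward in $Q$. An *idle* move has any length and payoff zero. For integer credit $c\ge0$, define $U^Q(W,\cdot,\cdot)=0$ and

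$$
U^Q(t,s,c)=\max_{\text{moves }u}\Big\{R^Q(t,s,u)-\lambda\mathbf 1\{c=0\}+\sum_yQ_{t,u}(s,y)\,U^Q\big(t+|u|,y,(c-1)_+\big)\Big\}.\tag{3}
$$

A *plan* is a rule for choosing moves. By backward induction, $U^Q$ is the largest expected total payoff minus $\lambda(n-c)_+$, where $n$ is the number of moves, over all randomized history-dependent plans.

From $(t_1,s_{t_1},c_*)$, the agent follows the plan that is optimal for $\hat P$. After $c_*+N$ moves it stops updating and acts arbitrarily. It therefore never exceeds $b$ updates.

## B Proof of Theorem 1 and Supporting Results

Section B.1 constructs the test words. Section B.2 proves the theorem from three lemmas, whose proofs follow in Sections B.3–B.5.

### Notation and Definitions

We write $x\lesssim y$ for $x\le h^{O(1)}(\log8T)^{O(S^3A)}y$. Put $\Lambda=4h\lambda$, so that $\Lambda\le64L$, and put $\hat U=U^{\hat P}$.

Since $\Pi$ is nonempty, $W\le(b+1)\ell$ and hence $L\lesssim\ell$. When $\theta\le1$ we have $\bar\ell\le L/\theta$, so

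$$\delta\le\theta\le L/\bar\ell,\qquad\delta\lesssim\gamma+\min\{v\ell,\sqrt{vW/b}\}.\tag{4}$$

In particular $\zeta\ge\gamma^2\ge1/T$. If also $\bar\ell<\ell$, then $\bar\ell\ge L/(2\theta)$ and $\delta\ge(\gamma^2+vL)/(2\theta)\ge\theta/4$. Thus

$$\bar\ell<\ell\implies L/\bar\ell\le8\delta.\tag{5}$$

For adapted $X_i\in[0,1]$ with conditional means $\mu_i$, each of the bounds

$$\textstyle\sum X_i\le2\sum\mu_i+\iota,\qquad\sum X_i\ge\frac12\sum\mu_i-\iota\tag{6}$$

holds with probability at least $1-e^{-\iota}$. This follows from Markov's inequality for the supermartingales $\exp\sum(X_i-2\mu_i)$ and $\exp\sum(\mu_i/2-X_i)$.

### B.1 Helper Lemma: A Few Words Determine All Words

Estimating single transitions and multiplying them would lose a power of $L$. The next lemma avoids that loss.

**Lemma 1.** *Let $L\le T$, $\zeta\in[1/T,1]$ and a state $x$ be given, and put $f_{u,y}(Q)=\sqrt{\zeta+Q_u(x,y)}$. There is a nonempty set $\mathcal W_x$ of at most $d=(\log8T)^{O(S^3A)}$ words of length at most $L$ such that, for all stationary kernels $Q,Q'$,*

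$$\max_{|u|\le L,\,y}|f_{u,y}(Q)-f_{u,y}(Q')|\le d\Big(\max_{u\in\mathcal W_x,\,y}|f_{u,y}(Q)-f_{u,y}(Q')|+\frac8T\Big).$$

The proof rests on the insensitivity of narrow branching programs to small biases [13], in the following form.

> **Fourier growth theorem [12].** If $F:\{\pm1\}^n\to\{0,1\}$, $n\ge2$, is computed by an oblivious read-once branching program of width $w$, then $\sum_{|I|=j}|\hat F(I)|\le(C_0\log n)^{wj}$ for all $j\ge1$, with $C_0$ absolute.

*Proof.* **Analyticity.** Suppose $Q$ and $Q\pm E$ are kernels, and let $\phi(z)=(Q+zE)_u(x,y)$. Perform $2T$ successive runs of $u$, each from $x$, using the kernel $Q+z_iE$ at the $i$th step overall, with $z_i\in\{\pm1\}$. Accept if no run ends at $y$.

Once the random transition is fixed for every step, state and sign, this is a read-once program of width $S+1$ and length at most $2T^2$. The acceptance probability is multilinear in the $z_i$ and equals $(1-\phi(z))^{2T}$ on the diagonal. By averaging, the coefficient of $z^j$ in this polynomial has modulus at most $K^j$, where $K=(C_1\log8T)^{S+1}$.

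For complex $|z|\le1/(2K)$, it follows that
$$|1-\phi(z)|\le2^{1/(2T)}\le1+1/(2T).$$
Thus $\zeta+\phi(z)$ has positive real part and modulus at most $4$. Its square root is analytic and bounded by $2$ on this disc. By Cauchy's estimates, its Taylor polynomial of degree $J=\lceil\log_22T\rceil$ has error at most $1/T$ at $z_0=1/(4K)$.

**Approximation in low dimension.** Replacing a kernel $Q'$ by its smoothing $Q'^\circ=(1-T^{-3})Q'+T^{-3}/S$ changes each $f_{u,y}$ by at most $1/T$. Group kernels into cells according to the values of $\lfloor\log_{1+z_0}(\cdot)\rfloor$ on the entries of their smoothings. There are at most $O(K\log8ST)^{S^2A}$ cells.

In each cell, let $Q$ be the smoothing of a fixed member. For any member $Q'$, the array $E=(Q'^\circ-Q)/z_0$ has zero row sums and $|E|\le Q$ entrywise, so $Q\pm E$ are kernels. The Taylor polynomial above, evaluated at $z_0$, is a polynomial of degree at most $J$ in the entries of $Q'^\circ-Q$.

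Hence every $f_{u,y}$ is uniformly within $2/T$ of a function $g_{u,y}$ that is a polynomial of degree at most $J$ on each cell. These functions lie in a space of dimension at most $(J+1)^{S^2A}$ times the number of cells. Take this number as $d$.

**Choice of words.** Among the $g_{u,y}$, choose a basis of their span with largest absolute determinant. This is a barycentric spanner [14]: by Cramer's rule, every $g_{u,y}$ is a combination of the basis with coefficients in $[-1,1]$. Let $\mathcal W_x$ consist of the words occurring in the basis, or of any one word if the span is zero. The left side of the claim is then at most $4/T+d(\max_{u\in\mathcal W_x,y}|f_{u,y}(Q)-f_{u,y}(Q')|+4/T)$. ∎

### B.2 Proof of Theorem 1

The next three lemmas concern a nondegenerate window. Their hidden factors do not depend on $\kappa_1$.

**Lemma 2 (Probe phase).** *With probability at least $1-1/T$, the kernel $\hat P$ exists and the following hold.*

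*(a) In both $P$ and $\hat P$, from any state and under any policy, the probability of being at $x$ after any given number of steps that is at least $k$, within the window, is at most $w(x)$.*

*(b) There is a function $\psi\ge\delta$ on states with $\delta\le\bar\psi:=\sum_xw(x)\psi(x)\lesssim\delta$ and the following property. Let $|u|\le L$, and let $p,q$ be $P_{t,u}(x,\cdot)$ and $\hat P_u(x,\cdot)$ in either order. Then some law $\tilde p$ satisfies*

$$\mathrm{KL}(q\|\tilde p)\le\delta\psi(x),\qquad\|\tilde p-p\|_{\rm tv}\le(L/\bar\ell)\psi(x),\qquad\|p-q\|_{\rm tv}\le\psi(x).$$

**Lemma 3 (Planning values).** *Let $Q$ be $(m,\eta/2)$-recoverable and $U=U^Q$.*

*(a) $0\le U(t,s,c+1)-U(t,s,c)\le\lambda$ and $\mathrm{sp}\,U(t,\cdot,c)\le\Lambda$.*

*(b) $U(t,s,c+N)-U(t,s,c)\le2NW/c+\Lambda$ for $c,N\ge1$.*

*(c) Let $u$ be an optimal active move at $(t,s,c)$. Let $G(x)$ be the expected reward of its last $|u|-i$ actions when started from $x$ at time $t+i$, where $0\le i<|u|$. Then $\mathbb E_Q[\max G-G(s_{t+i})]\le3\Lambda$.*

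**Lemma 4 (Skip intervals).** *Condition on a probe outcome satisfying Lemma 2, and put $\Psi(s,u)=\psi(s)+\bar\psi|u|/L$.*

*(a) Every move has $\|P_{t,u}(s,\cdot)-\hat P_u(s,\cdot)\|_{\rm tv}\le\Psi(s,u)$. A move that is optimal in (3) for either model also has $|R^P-R^{\hat P}|\le43L\Psi(s,u)$.*

*(b) Run any plan in $P$ from $t_1$, possibly stopping after a fixed number of moves. If it makes $n$ moves, with values $\Psi_i$, then $\sum_i\Psi_i\lesssim(n+b)\delta$ with probability at least $1-1/T$. Also $\mathbb E\sum_i\Psi_i\lesssim(\mathbb En+b)\delta$.*

We show that in each window, whatever the starting states, any informed agent in $\Pi$ gains at most the corresponding summand of (2) over the algorithm.

In a degenerate window the bracket in (2) is $\gtrsim1$, and the claim is trivial. This is clear if $b=0$ or $\theta>1$. In the other cases $\delta\gtrsim1$, because $hv\le\delta$, $M(k'+L)\lesssim\delta W$ and $b-c_*\lesssim\delta b$, and we apply (4).

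Now take a nondegenerate window. By (4), it suffices to bound the gain by $\lesssim\delta W$. Since $\delta W\ge1$, events of probability $O(1/T)$ cost only $O(\delta W)$. We condition on a probe outcome satisfying Lemma 2, and write $\omega=(t_1,s_{t_1},c_*)$.

**Step 1: the informed agent.** From time $t_1$ on, its behavior is a plan with at most $b+1$ words, each of length at most $\ell$. If $\bar\ell<\ell$, cutting these into active moves adds at most $W/\bar\ell$ moves. By Lemma 3(a), its expected reward in the window is at most

$$t_1+U^P(\omega)+\Lambda+\lambda\big(b+1-c_*+\mathbf 1\{\bar\ell<\ell\}W/\bar\ell\big).$$

This holds for each fixed value of $\omega$. By (5), all terms other than $U^P(\omega)$ are $\lesssim\delta W$.

**Step 2: from $P$ to $\hat P$.** Let $u$ be optimal for either model, and let $\hat U'$ be the continuation value in (3) for $\hat P$. Lemmas 3(a) and 4(a) give

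$$\big|(R^P+P_{t,u}\hat U')-(R^{\hat P}+\hat P_u\hat U')\big|\le107L\Psi(s,u).\tag{7}$$

A single idle move shows that $U^P(\omega)\ge0$. The $P$-optimal plan therefore has $\lambda\mathbb E(n-c_*)_+\le W$, and so $\mathbb En\le2b$. Sum the Bellman inequality for $\hat U$ along this plan, run in $P$. By (7) and Lemma 4(b),

$$U^P(\omega)-\hat U(\omega)\le107L\,\mathbb E\sum_i\Psi_i\lesssim\delta W.$$

**Step 3: the reserve suffices.** Let $(\tau_i,x_i)$ be the algorithm's time and state after $i\le n\le c_*+N$ moves. Define

$$Z_i=\hat U(\tau_i,x_i,c_*+N-i)-\hat U(\tau_i,x_i,(c_*-i)_+)+\lambda(i-c_*)_+.$$

The chosen move is feasible for the first term and optimal for the second. Hence $Z_i$ would be a supermartingale if transitions followed $\hat P$. As a function of $x_{i+1}$, the variable $Z_{i+1}$ has span at most $2\Lambda$. Under $P$, its conditional mean is therefore at most $Z_i+2\Lambda\Psi_i$.

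Lemma 3(b) and $c_*\ge b/2$ give $Z_0\le\lambda N/4+\Lambda$. By the Azuma–Hoeffding inequality and Lemma 4(b), with probability at least $1-2/T$,

$$Z_n\le\frac{\lambda N}4+\Lambda\Big(1+2\sum_i\Psi_i+\sqrt{2b\log T}\Big)\le\frac{\lambda N}4+\kappa_0\lambda\delta b.$$

Here $\kappa_0\lesssim1$ does not depend on $\kappa_1$, and we used $\sqrt b\le\delta b$. Choose $\kappa_1=2\kappa_0$, so that $Z_n<\lambda N$. If $n=c_*+N$, then $Z_n=\lambda N$. Thus the algorithm stops early with probability at most $2/T$.

**Step 4: the algorithm's reward.** Sum the Bellman equality for $\hat U$ along the algorithm's moves, using (7). Rewards and charges are nonnegative, and the value left at an early stop is at most $W$. The expected reward is therefore at least

$$\hat U(\omega)-107L\,\mathbb E\sum_i\Psi_i-2W/T.$$

The subtracted terms are $\lesssim\delta W$. Together with Steps 1 and 2, this proves the claim for one window. Summing over windows proves (2).

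**Parts (a) and (b).** For (b), take one window with quota $B$ and $\ell=T$.

For (a), we use the restart trade-off of [16]. Put $J=\max\{1,\lceil\ell^{1/2}V^{3/4}T^{1/4}\rceil\}$. If $J>T$, then $V\ell^2>T$ and the bound is trivial. Otherwise take $J$ windows of length at most $2T/J$, with $b_j=|\mathcal T\cap I_j|$. This class contains every agent following $\mathcal T$. Since $b_j+1\ge W_j/\ell$, the sum in (2) is at most

$$\ell^{1/3}J^{1/3}T^{2/3}+2\ell VT/J=O\big(\ell^{1/3}T^{2/3}+\ell^{1/2}V^{1/4}T^{3/4}\big).\qquad∎$$

*Proof of Corollary 1.* Let an informed agent use the state propagation of [1] with the true kernels. It resets $\hat s_t=s_t$ on $\mathcal T\cup\{0\}$, plays the optimal action for $\hat s_t$, and moves $\hat s_t$ to its most likely successor. A union bound gives $\Pr(\hat s_t\ne s_t)\le\sum_{i=\tau(t)}^{t-1}\rho_i$.

Its regret from any start is $\sum_t\mathbb E[V_t^\star(s_t)-Q_t^\star(s_t,a_t)]$, where $Q_t^\star$ is the optimal action value. The quantity in brackets is zero when $\hat s_t=s_t$ and is always at most $\mathcal E_t^{\rm state}$. Apply Theorem 1(a). ∎

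### B.3 Analysis of the Probe Phase (Proof of Lemma 2)

Let $\bar P$ be the first kernel of the window, regarded as a stationary model. Each row of each $P_t$ in the window is within $v$ of the corresponding row of $\bar P$ in total variation. We first verify (A1)–(A3) for $\bar P$.

**(A1).** Laws after $m$ steps change by at most $mv$ when $P$ is replaced by $\bar P$, and $2mv\le\eta/2$.

**(A2).** Fix $x$. Let $F_j(s)$ be the largest probability in $\bar P$ of being at $x$ exactly $j$ steps after $s$, and let $\bar w=\max F_k$. Recoverability gives $\mathrm{sp}\,F_{j+m}\le(1-\eta/2)\,\mathrm{sp}\,F_j$. Hence $F_k\ge\bar w-1/T$ everywhere.

With discount $\alpha=1-1/k$, the discounted number of visits to $x$ is maximized by a deterministic stationary policy [17]. Its value from $s$ is at least $\alpha^kF_k(s)\ge F_k(s)/4$. Times from $k'$ on contribute at most $k\alpha^{k'}\le1/T$. Given the past, each round therefore runs its test from $x$ with probability at least

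$$\frac{\bar w/4-2/T}{k'A^S}-k'v.$$

By (6), outside an event of probability $e^{-\iota}$,

$$\bar w+kv\le4k'A^S\Big(\frac{2(n_x+\iota)}M+k'v\Big)+\frac8T+kv\le\Gamma\Big(\frac{n_x+1}M+v\Big).$$

This gives (A2) for $\bar P$ and the same $k$-step bound for $P$. Conditioning on the state $k$ steps before the time in question gives part (a).

**(A3).** Each run of $u$ from $x$ ends at $y$ with conditional probability in $[p_-,p_+]$, where $p_\pm$ is $\bar P_u(x,y)\pm vL$ clipped to $[0,1]$. Chernoff's bound, with $\mathrm{kl}(a,a')\ge(\sqrt a-\sqrt{a'})^2$, shows that the frequency over the first $j$ runs satisfies

$$\sqrt{p_-}-\sqrt{\iota/j}\le\sqrt{\hat f}\le\sqrt{p_+}+\sqrt{\iota/j}$$

except with probability $2e^{-\iota}$. The map $z\mapsto\sqrt{\zeta+z^2}$ is increasing and 1-Lipschitz on $z\ge0$. Changing a probability $p$ by $vL$ changes $\sqrt{\zeta+p}$ by at most $vL/\sqrt\zeta=v\bar\ell$. This gives (A3). The total failure probability is at most $(2S^2dT+S)e^{-\iota}\le1/T$.

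**Part (b).** If $n_x\ge d$, every word of $\mathcal W_x$ was run at least $(n_x+1)/(2d)$ times. Apply (A3) to $\bar P$ and $\hat P$, then Lemma 1, and then the drift bound once more. This gives

$$\big|\sqrt{\zeta+p(y)}-\sqrt{\zeta+q(y)}\big|\le e_x\quad\text{for all }y,\qquad e_x\lesssim(n_x+1)^{-1/2}+v\bar\ell,$$

with $e_x$ independent of $t$ and $u$. If $n_x<d$, the same holds with $e_x=1$.

Put $\beta=2e_x\sqrt\zeta+e_x^2$. Then $|p-q|\le2e_x\sqrt{\min(p,q)}+\beta$ coordinatewise. Obtain $p'$ by moving each coordinate of $p$ toward $q$ by $\beta$, without overshooting. Then $|p'-q|\le2e_x\sqrt{p'}$. Let $z=\sum_y p'(y)>0$ and $\tilde p=p'/z$. Using $\log a\le a-1$,

$$\mathrm{KL}(q\|\tilde p)\le\sum_y\frac{q^2}{p'}-2+z=\sum_y\frac{(q-p')^2}{p'}\le4Se_x^2=:\chi_x,\qquad\|\tilde p-p\|_{\rm tv}\le S\beta=:\xi_x.$$

Coordinates with $p'=0$ have $q=0$ and are omitted.

We use this construction when $n_x+1>vM$. In that case $w(x)\le\min\{1,2\Gamma(n_x+1)/M\}$, so $w(x)e_x^2\lesssim\delta^2$ and $w(x)e_x\lesssim\delta$. When $n_x+1\le vM$, we instead take $\tilde p=q$, $\chi_x=0$ and $\xi_x=1$. In that case $w(x)\lesssim v$.

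Set $\psi(x)=\delta+\chi_x/\delta+(\bar\ell/L)\xi_x$. The first two inequalities of (b) are immediate, and the third follows from Pinsker's inequality. In both cases $w(x)\psi(x)\lesssim\delta$, because $\sqrt\zeta=L/\bar\ell\ge\delta$ and $v\bar\ell\le\delta$. Finally, (A2) gives $\sum_xw(x)\ge1$, so $\bar\psi\ge\delta$. ∎

### B.4 Analysis of the Planning Values (Proof of Lemma 3)

**(a)** One unit of credit lowers the charge of any plan by an amount in $[0,\lambda]$. This proves the first claim.

If $W-t<m$, then $-\lambda\le U\le m$, so the span bound holds. Otherwise, cut an optimal plan at time $t+m$. What remains is a plan with no more moves than the original. Hence

$$U(t,s,c)\le m+\max_{\mu\in\mathcal K_t(s)}\mathbb E_\mu U(t+m,\cdot,c).$$

Using $m$ moves of length one gives

$$U(t,s',c)\ge-\lambda m+\max_{\nu\in\mathcal K_t(s')}\mathbb E_\nu U(t+m,\cdot,c).$$

By recoverability and backward induction, the span is at most $m(1+\lambda)+(1-\eta/2)\Lambda\le\Lambda$.

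**(b)** Take an optimal plan for credit $c+N$. Divide its first moves into $\lfloor(c+N)/(N+1)\rfloor\ge c/(2N)$ consecutive groups of $N+1$, treating moves after time $W$ as empty. Some group, say the $i$th, has expected duration at most $2NW/c$.

With credit $c$, follow this plan until that group begins. Privately simulate the group in $Q$, make one idle move of the simulated duration, and continue optimally. No charge arises through the end of the idle move. At that point the time has the same law as in the original plan. If it is before $W$, both plans have credit $c+N-i(N+1)$. The loss is at most the group's expected duration plus the span $\Lambda$.

**(c)** Let $c'=(c-1)_+$ and $U'=U(t+|u|,\cdot,c')$. For $i=0$, running $u$ from a maximizer of $G$ and applying the span bound twice gives $\max G-G(s)\le2\Lambda$.

For $i>0$, the move $u$ is at least as good as its prefix of length $i$, so

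$$\mathbb E_QG(s_{t+i})+\max U'\ge\min_xU(t+i,x,c').$$

Running the suffix and using (a) gives $U(t+i,x,c')\ge G(x)+\min U'-\lambda$ for every $x$. The right side above is therefore at least $\max G+\min U'-\lambda-\Lambda$. Rearranging gives the bound $\lambda+2\Lambda\le3\Lambda$. ∎

### B.5 Analysis of Skip Intervals (Proof of Lemma 4)

**(a)** Let $Q,Q'$ be the two models, in either order. Cut $u$ into $j=\lceil|u|/L\rceil$ pieces, all but the last of length $L$. Let $y_0=s,y_1,\dots,y_j$ be the states at their boundaries. Since $L\ge k$, Lemma 2 gives, under either model,

$$\sum_{i<j}\mathbb E\psi(y_i)\le\Psi,\qquad j\delta\le\Psi.\tag{8}$$

Coupling the two chains piece by piece proves the total variation claim.

The payoff claim is trivial for idle moves. Let $u$ be active and optimal for $Q$. Let $R_i(x)\in[0,L]$ be the expected reward of piece $i$ from $x$ in $Q$, and let $G_i(x)$ be that of pieces $i,\dots,j-1$, with $G_j=0$. Put

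$$Y=\sum_{i<j}R_i(y_i)\in[0,\bar\ell],\qquad X_i=\max G_i-G_i(y_i)\ge0.$$

Since $\max G_i\le L+\max G_{i+1}$, we have $\mathbb E_Q[X_{i+1}|y_i]\ge(X_i-L)_+$. We decompose the variance into martingale increments, as in [15], and use $X_j=0$ and Lemma 3(c):

$$\mathrm{Var}_QY=\sum_{i<j}\mathbb E_Q\mathrm{Var}_Q(X_{i+1}|y_i)\le\sum_{i<j}\mathbb E_Q\big[X_{i+1}^2-X_i^2+2LX_i\big]\le6jL\Lambda.$$

Let $\mathbf q$ and $\mathbf p$ be the laws of $(y_i)$ under $Q$ and $Q'$. Let $\tilde{\mathbf p}$ be the law of the chain whose transitions are the intermediate laws of Lemma 2(b). The chain rule under $\mathbf q$, a coupling under $\mathbf p$, and (8) give

$$\mathrm{KL}(\mathbf q\|\tilde{\mathbf p})\le\delta\Psi,\qquad\|\tilde{\mathbf p}-\mathbf p\|_{\rm tv}\le(L/\bar\ell)\Psi.$$

Write $\tilde{\mathbf p}-\mathbf q=2\sqrt{\mathbf q}\,g+g^2$, where $g=\sqrt{\tilde{\mathbf p}}-\sqrt{\mathbf q}$ and $\sum g^2\le\mathrm{KL}(\mathbf q\|\tilde{\mathbf p})$. Integrate $Y-\mathbb E_{\mathbf q}Y$ against this identity. Cauchy–Schwarz, (4) and (8) yield

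$$|\mathbb E_{\tilde{\mathbf p}}Y-\mathbb E_{\mathbf q}Y|\le2\sqrt{6jL\Lambda\,\delta\Psi}+\bar\ell\delta\Psi\le41L\Psi.$$

Also $|\mathbb E_{\mathbf p}Y-\mathbb E_{\tilde{\mathbf p}}Y|\le L\Psi$. Applying Lemma 2(b) to the prefixes of each piece gives $|R^{Q'}-\mathbb E_{\mathbf p}Y|\le L\Psi$. Since $R^Q=\mathbb E_{\mathbf q}Y$, the total is at most $43L\Psi$.

**(b)** Let $K_x$ count the moves that start at $x$. Let $H_t$ indicate that some move starts in $(t,t+k]$. This is known at time $t$, because the length of the current move has already been chosen. We have

$$K_x\le k+\sum_{t_1\le t<W-k}H_t\mathbf 1\{s_{t+k}=x\}.$$

Within each residue class modulo $k$, $\sum H_t\le n$, and the summands have conditional means at most $H_tw(x)$. By (6), with probability at least $1-Ske^{-\iota}\ge1-1/T$, every $x$ satisfies

$$K_x\le k(1+2nw(x)+\iota)\lesssim(n+b)w(x).$$

The last step uses $w(x)\ge1/M\ge1/b$. Since $W/L\le b$, we get $\sum_i\Psi_i\le\sum_xK_x\psi(x)+b\bar\psi\lesssim(n+b)\delta$. On the exceptional event, $K_x\le W\le Tb\,w(x)$. This gives the bound in expectation. ∎

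## C Proof of Theorem 2

Recoverability gives $\mathrm{sp}\,V_t^\star\le m+(1-\eta)\,\mathrm{sp}\,V^\star_{t+m}$, so $\mathrm{sp}\,J_T^\star\le h$. All instances below have $h=4$, and the reward guarantees of our informed agents hold from every start up to an additive $1$. It therefore suffices to compare rewards from one start, at an additive cost of $5$ that is absorbed for large $T$.

### C.1 Evenly Spaced Updates (Part (a))

The argument combines the paid-observation trade-off of [10] with the block construction of [16]. Here the price of information is a lost position fix.

**Dynamics.** The states are a hub $o$, where the agent starts, and pairs $(i,z)$ with *chamber* $i\in\{\mathsf g,1,2\}$ and bit $z\in\{0,1\}$. Actions $\mathsf g_0,\mathsf g_1$ belong to chamber $\mathsf g$, and actions $1,2$ to the chambers of those names. A fifth action, *rest*, always leads to $o$.

From $o$, a chamber's action enters that chamber with a fresh fair bit. Inside a chamber, its own actions stay there and all other actions lead to $o$. While the agent stays in chamber $i\in\{1,2\}$, the bit turns from $0$ to $1$ with probability $q_t(i)$ per step and never turns back. In chamber $\mathsf g$ it flips with probability $f_t$, which is zero in this subsection.

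Resting and then entering a chamber reaches any prescribed state with probability at least $1/2$. Hence the model is $(2,\frac12)$-recoverable.

**Rewards.** There are $B$ periods, starting at times $\lfloor pT/B\rfloor$ for $0\le p<B$. Put $n=\lfloor(\lfloor T/B\rfloor-2)/3\rfloor\ge2$. The only nonzero rewards are as follows.

| Time within the period | Reward |
|---|---|
| $0,\dots,n-1$ | $1$ at the hub |
| $n,\dots,2n-1$ | $1/16$ in states $(1,1)$ and $(2,1)$ |
| $2n+1,\dots,3n$ | $1/2$ for action $\mathsf g_z$ in state $(\mathsf g,z)$ |

**Instances.** Set

$$J=\min\{B,\max\{1,\lfloor(nV)^{3/4}B^{1/4}\rfloor\}\},\qquad\Delta=(J/B)^{1/3},\qquad q=1/(4n).$$

Group the periods into $J$ consecutive blocks of at least $\lfloor B/J\rfloor$ periods. Independently in each block, a uniformly chosen *better* chamber in $\{1,2\}$ has rate $q(1+\Delta)$, and the other has rate $q$. The drift bounds are $q\Delta$ at block boundaries and zero elsewhere. Their sum is $(J-1)q\Delta\le V$.

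The informed agent spends the three rewarded phases at the hub, in the better chamber and in $\mathsf g$, respectively. It updates at local time $2n+1$ and then plays the matching action. These update times define $\mathcal T$.

**Loss in one period.** The actions determine the sequence of chambers. Visits are separated by the hub, so each update reveals bits from at most one visit. Given the transcript of actions and observations, the bits of unobserved visits retain their prior law.

In period $p$, let $g_p$ count the updates that reveal a bit of chamber $\mathsf g$, and $a_p$ those that reveal a bit of chamber $1$ or $2$. Let $e_p$ count the integers $j\in[n/2,n-1]$ for which the learner is outside the better chamber at local time $n+j$. Conditional on the transcript through this period, we claim that its expected shortfall against the informed agent is at least

$$\frac n4(1-g_p)-\frac n8a_p+\frac\Delta{512}e_p.\tag{9}$$

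If the learner is never at the hub in the first phase, its shortfall is at least $15n/16$, which exceeds (9). Otherwise all visits relevant to the later phases begin in this period. Suppose it is away from the hub for $x$ steps of the first phase, and so loses $x$ there. The third phase loses at least $\frac n4\mathbf 1\{g_p=0\}$. For the second phase there are two cases.

- If $a_p\ge1$, the learner gains at most $n/16$.
- If $a_p=0$, early entry gives at most $x$ additional chances to turn the bit, which gain at most $x$. Apart from this, no step gains, and each step counted by $e_p$ loses at least
$$\tfrac1{32}\big[(1-q)^j-(1-q-q\Delta)^j\big]\ge\tfrac1{32}\,jq\Delta(1-2q)^{n}\ge\Delta/512.$$

This proves (9). The budget gives $\sum_p(1-g_p)\ge\sum_pa_p$. The total shortfall is therefore at least

$$\mathbb E\sum_p\Big(\frac n8a_p+\frac\Delta{512}e_p\Big).\tag{10}$$

**Information.** Compare two instances that differ only in one block, and consider the transcript through that block. Only updates counted by $a_p$ in the block can have different conditional laws. Each such outcome is a function of the bit's path since entry or since the previous observation of that visit. The bit turns at rate at least $q$, so the divergence of these path laws is at most

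$$\sum_{j\ge0}(1-q)^j\,\frac{(q\Delta)^2}{q/2}=2\Delta^2.$$

If the expected number of these updates exceeds $1/(4\Delta^2)$ in the first instance, the block contributes at least $n/(32\Delta^2)$ to (10) there. Otherwise the chain rule and Pinsker's inequality put the two transcript laws within $1/2$ in total variation. The block has at least $Bn/(6J)$ times eligible for $e_p$, and at each of them a given transcript is wrong for at least one instance. The two expected error counts then sum to at least $Bn/(12J)$.

Averaging over instances and summing over blocks gives shortfall

$$\Omega(\min\{Jn/\Delta^2,\ \Delta Bn\})=\Omega(T\Delta).$$

Finally, $\Delta=\Omega(\min\{1,B^{-1/3}+(nV/B)^{1/4}\})$ and $n=\Theta(\ell)=\Theta(T/B)$. This proves (a). ∎

### C.2 Free Allocation (Part (b))

Since $\mathcal{DR}_B^\circ\le\mathcal{DR}^\circ(\mathcal T)$, part (a) supplies the term $TB^{-1/3}$.

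For the drift term, place $B$ periods as above in the first $\lfloor T/2\rfloor$ steps, now with $n=\lfloor(\lfloor T/(2B)\rfloor-2)/3\rfloor\ge2$. Set $q_t\equiv0$ and remove the second-phase reward. During the last $T'=\lceil T/2\rceil$ steps, pay $1$ for action $\mathsf g_z$ in state $(\mathsf g,z)$.

There are two instances. Both have $f_t=0$ in the first half. In the second half, one has $f_t=0$ and the other has $f_t=f:=\min\{V,1/(4096n)\}$. Both are given the same drift bounds.

Put $\beta=\sqrt{fn}\le1/64$ and $K=\beta T'/n$. Since $T'\le6nB$, we have $\lceil K\rceil\le B$. We need a shortfall of $\Omega(\beta T')$. We may assume that $K$ exceeds a large constant, since otherwise $\beta T'=O(T/B)$ and the first term suffices. We measure losses from the ideal reward $3nB/2+T'$.

**Informed agents.** Without flips, moving one update to the second half gives loss at most $n/4+1$. With flips, move $\lceil K\rceil$ updates there and space them evenly. The loss is at most

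$$n\lceil K\rceil/4+1+fT'^2/K\le2\beta T'.$$

**The learner.** Let $R$ be its remaining budget after the first half. Its law is the same in both instances. By the argument for (9), the first half loses at least $n\,\mathbb ER/4$.

In the second half, define the *age* of a step as the time since the later of the last update and the start of that half. With flips, a step of age $j$ has conditional expected loss at least

$$\tfrac12\big(1-(1-2f)^j\big)\ge\tfrac14\min\{1,2fj\}.$$

At least $T'/2$ steps have age at least $\lfloor T'/(2(R+1))\rfloor\ge T'/(4(R+1))$.

If $\Pr(R+1\le K/128)\ge1/2$, the loss with flips is therefore at least $\frac12\cdot\frac{T'}8\cdot64\beta=4\beta T'$. Otherwise $\mathbb ER\ge K/256-1/2$, and the loss without flips is at least $\beta T'/1024-n/8$. In either case the shortfall is $\Omega(\beta T')$. Since $n=\Theta(T/B)$, this proves (b). ∎

### C.3 Dependence on the Number of States (Part (c))

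We use a variant of the standard combination lock. The states are $0,\dots,n$, the actions are $0,1,*$, and the reward is $\mathbf 1\{s=n\}$. Fix a secret $\sigma\in\{0,1\}^n$, and set

$$p=2^{-n},\qquad f=\frac{p^n}{100(n+1)},\qquad B=\lfloor2^{n/2}\rfloor,\qquad T=\lceil100(B+1)/f\rceil.$$

In state $i<n$, action $\sigma_{i+1}$ advances to $i+1$ with probability $p$. All other outcomes of actions $0,1$ there lead to state $0$. In state $n$, these two actions lead to $0$ with probability $f$ and otherwise stay. Action $*$ leads from anywhere to $0$ or $n$ with equal probability. Every one-step law gives $\{0,n\}$ mass at least $1/2$, so action $*$ makes the model $(1,\frac14)$-recoverable.

An informed agent repeats the word $0\sigma$ without updating. The probability $x_j$ that it is outside state $n$ after $j$ repetitions satisfies

$$x_{j+1}\le(1-p^n/2)x_j+p^n/100.$$

Hence $x_j\le(1-p^n/2)^j+1/50$. From any start, its reward is at least $0.97T-2(n+1)/p^n\ge0.96T$.

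Now consider the null model in which the lock never advances, started at $0$. There, $j$ steps after the last update or the start, the conditional probability of state $n$ is at most $\frac12+(1-f)^j$. Every learner thus earns at most $T/2+(B+1)/f\le0.51T$.

Drive the model with secret $\sigma$ by the actions and randomness of the null run, using independent coins for advancing the lock. The transcripts and rewards agree unless an update reveals a state in $\{1,\dots,n-1\}$ or the lock is completed. The first event has probability at most $2Bp$. Averaged over $\sigma$, the second has probability at most $T2^{-n}p^n$. Both tend to zero as $n$ grows.

For large $n$, some secret therefore holds the learner to $0.52T$, so $\mathcal{DR}(T)\ge\mathcal{DR}_B^\circ+T/3$. Any valid factor in Theorem 1(b) is then at least $B^{1/3}/3=2^{\Omega(S)}$, while $A=3$, $h=4$ and $\log T=O(S^2)$. ∎
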